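# Goal-Driven Query Answering over Dependencies with Equality: Linear Overhead and Nonterminating Chase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsamoura and Motik transform a second-order dependency with equality into a program whose chase answers a given query while skipping irrelevant inferences. Their program tabulates each $k$-ary function on all $k$-tuples of its domain, so it can be costlier than the full chase by a polynomial factor of any degree. Their method also needs a terminating chase. They leave open whether these limitations can be removed.

We give a transformation that preserves query answers for all generalised second-order dependencies and uses neither functional reflexivity axioms nor a domain predicate. Under the same strategy for passing bindings, it applies a dependency only where their magic program applies it too. Under a *local* strategy, which always exists, the number of auxiliary chase steps is linear in the size of the data plus the number of remaining steps, and the remaining steps form a chase sequence of the normalised input. For first-order inputs, local strategies also preserve frontier-guardedness, with equalities allowed in heads. On this class, we show that their relevance analysis (without its unique-name optimisation) is decidable and 2ExpTime-complete, although the fixpoint that defines it can be infinite.

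## 1 Introduction

A query over an incomplete database is usually answered with respect to logical statements, called *dependencies*, that say which further facts and equalities must hold. This paper studies what it costs to derive only the consequences that one query needs.

### 1.1 Background: Dependencies and the Chase

Tuple- and equality-generating dependencies (TGDs and EGDs) are the standard first-order dependencies. Composing schema mappings also requires existentially quantified functions [10], and composing mappings with target constraints requires equalities in heads [2]. The *generalised second-order (SO) dependencies* of Tsamoura and Motik [16] have all of these features.

Queries can be answered by the *chase*, which applies dependencies until all of them hold. The chase need not terminate. Query answering nevertheless remains decidable for guarded [9], frontier-guarded and weakly frontier-guarded TGDs [3].

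### 1.2 Background: Goal-Driven Query Answering

The *magic sets* transformation [4, 6] restricts each rule by auxiliary predicates that record which facts have been requested. It has been adapted to Shy [1] and jointly weakly sticky [8] TGDs. Sippu and Soisalon-Soininen [14] showed that the auxiliary facts can make it much costlier than plain evaluation, and they obtained a linear bound for Datalog by factorising the magic predicates.

Benedikt, Motik and Tsamoura [7] handled EGDs using Marnette's *singularisation* [11]. Tsamoura and Motik [16] extended this approach to generalised SO dependencies, correcting an incompleteness in [15]. Their main theorem states that the transformed program can be evaluated by the chase and has the same answers as the input.

### 1.3 The Need for Stronger Guarantees

That theorem does not bound the cost of the transformed program. To ensure that functions return equal values on equal arguments, the program evaluates them on all tuples over a domain predicate. This is a major overhead in the experiments of [16], and Section 5.4 of that paper leaves open whether it is avoidable.

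Section 6 of [16] poses a second problem: extending the approach to decidable classes with a nonterminating chase, such as guarded dependencies. There are two obstacles. Magic sets may lead out of the class, and relevance analysis works backwards through a fixpoint that may be infinite.

### 1.4 Our Contribution

Our transformation is parameterised by a *plan*, which generalises the sideways information passing strategies (SIPS) of [16]. A plan is *local* if, roughly, each magic fact takes its arguments from a single fact.

We retain singularisation, the unary magic predicate for equality, and the predicates that tabulate functions from [7, 16]. Splitting magic predicates is the idea of [14], and leaving existential positions unbound follows [1]. The main new step is a completeness proof showing that equality requests need to pass only through function values that have already been created. Congruence closure has a similar property for a fixed set of terms [13]. In our setting, the relevant terms and equalities may not exist until they are requested.

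### 1.5 Summary of Contributions and Paper Structure

- Answers are preserved for every generalised SO dependency and every plan, without functional reflexivity axioms or a domain predicate (Theorem 7).
- Under the same SIPS, we apply a dependency only where the magic program of [16] does (Theorem 9). On one family of inputs, we take 12 steps where that program derives at least $(2n-1)^k$ facts (Example 6).
- Local plans always exist and have linear overhead, measured in chase steps (Theorem 12).
- For first-order inputs, local plans preserve frontier-guarded dependencies with equality and weakly frontier-guarded TGDs, and suitable local plans preserve guardedness (Theorem 15). Nonlocal plans can lead to undecidability (Proposition 16).
- The relevance analysis of [16], without its unique-name optimisation, is 2ExpTime-complete for first-order frontier-guarded dependencies with equality (Theorem 18).

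Theorem 9 and the linear bound hold together when the plan induced by the SIPS is local. Making a nonlocal plan local can weaken its pruning.

Sections 2 and 3 fix the setting, Section 4 presents the transformation, and Section 5 treats the nonterminating chase. Longer proofs are in Appendices A–D.

## 2 Preliminaries

**Terms and Instances.** Terms are built from constants, labelled nulls and variables using function symbols. A term $f(\vec t)$ is *functional*. Nulls have no proper subterms. An atom is either *relational* or an *equality* $s\approx t$. A *fact* is a variable-free atom, and an *instance* is a set of facts. A *base instance* is a finite set of relational facts over constants. We treat conjunctions as sets of atoms.

**Equality.** Models interpret $\approx$ as identity, and distinct constants may denote the same element. For an instance $I$, let $\equiv_I$ be the least congruence on ground terms that contains the equalities of $I$. Thus $s\equiv_I t$ holds exactly when $s$ can be rewritten into $t$ by repeatedly replacing an occurrence of one side of an equality of $I$ with the other side. We write $I\vdash s\approx t$ if $s\equiv_I t$. We write $I\vdash R(\vec t)$ if $R(\vec u)\in I$ for some $\vec u\equiv_I\vec t$.

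## 3 Query Answering over Second-Order Dependencies

### 3.1 Generalised Second-Order Dependencies

**Definition 1** ([16]). A *dependency* is a universally quantified formula $\varphi\to\exists\vec y.\psi$, where the *body* $\varphi$ and the *head* $\psi$ are conjunctions of null-free atoms. Function symbols are not nested and do not occur in relational body atoms. Every universally quantified variable must occur in a relational body atom (*safety*). The *frontier* consists of the variables shared by $\varphi$ and $\psi$. A *generalised SO dependency* is a finite conjunction of dependencies whose function symbols are existentially quantified.

A distinguished predicate $Q$ occurs only in the heads of *query rules* $\varphi\to Q(\vec t)$, where $\vec t$ is function-free. Base instances use neither $Q$ nor the auxiliary predicates introduced below. A tuple $\vec a$ of constants is an *answer* for $\Sigma$ on $B$ if $Q(\vec a)$ holds in every model of $\Sigma$ and $B$. Dropping the second-order quantifiers does not change the answers [16, Section 4.2], so we regard $\Sigma$ as a finite set of dependencies.

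We assume throughout that the input is in *normal form*: each head either consists of function-free relational atoms, or is a single atom without existential quantifiers. TGDs and EGDs have this form. Any other head without existential quantifiers can be split into its atoms. Any other head with existential quantifiers is first replaced using $\varphi\to\exists\vec y.G(\vec x,\vec y)$ and $G(\vec x,\vec y)\to\psi$, where $\vec x$ is the frontier and $G$ is fresh. Both operations preserve answers.

**Example 2.** Let $\Sigma_k$ consist of

$$
\begin{aligned}
S(x,y_1,\dots,y_k)&\to T(x,f(y_1,\dots,y_k)),\\
E(y,y')&\to y\approx y',\\
A(x)\wedge T(x,z)\wedge T(x',z)&\to Q(x').
\end{aligned}
$$

For $n\ge2$, let $B_n=\{A(a_1),E(b_1,b_2)\}\cup\{S(a_i,b_i,\dots,b_i)\mid 1\le i\le n\}$. The answers are $a_1$ and $a_2$. The second answer relies on the inference from $b_1\approx b_2$ to $f(b_1,\dots,b_1)\approx f(b_2,\dots,b_2)$.

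### 3.2 The Chase

Each function symbol $f$ has a fresh *table predicate* $F_f$. For $t=f(\vec s)$, let $\mathsf{tab}(t)=F_f(\vec s,t)$. For any other term, $\mathsf{tab}(t)$ is the empty conjunction. For an atom or conjunction $\chi$, let $\mathsf{tab}(\chi)$ be the conjunction of $\mathsf{tab}(t)$ over all arguments $t$ in $\chi$. We extend each head $\psi$ of the input to $\psi^+=\psi\wedge\mathsf{tab}(\psi)$, which does not affect answers.

A *chase step* on an instance $I$ chooses a dependency and a ground substitution $\sigma$ such that the body holds in $I$ under $\sigma$, and the head holds under no extension of $\sigma$. Here "holds" refers to $\vdash$. The step adds the instantiated head, using fresh nulls for $\vec y$. A *chase sequence* on $B$ is any sequence of steps starting from $B$. If it reaches an instance $I$ to which no step applies, the answers are the tuples $\vec a$ with $I\vdash Q(\vec a)$.

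This is a term-based presentation of the chase in [16], which also tabulates function values. We impose no order on the steps, and we make a table entry even when a head $f(\vec s)\approx f(\vec t)$ is trivially true.

We do not distinguish steps that differ only in congruent terms or in the names of nulls. We may therefore assume that $\sigma$ maps variables with congruent values to the same term. The null that a dependency $\delta$ introduces for $y$ on frontier values $\vec u$ is named $n_{\delta,y,\vec u}$, and $\hat\sigma$ denotes the extension of $\sigma$ by these nulls. Ground terms are generated inductively from constants by function symbols and this naming operation.

### 3.3 The Transformation of Tsamoura and Motik

A *singularisation* $\Gamma$ of $\Sigma$ is obtained in two steps.

1. Each query rule $\varphi\to Q(\vec t)$ becomes $\varphi\wedge\bigwedge_j t_j\approx x'_j\to Q(\vec x')$, for distinct fresh *answer variables* $\vec x'$.
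2. In the relational atoms of each body, every occurrence of a constant and all but one occurrence of each variable is replaced by a fresh variable. An equality between the fresh variable and the replaced term is added to the body.

Afterwards, every body variable other than an answer variable occurs exactly once in the relational body atoms. The sets $\Gamma$ and $\Sigma$ are equivalent and have the same chase steps.

Algorithm 1 of [16] Skolemises $\Gamma$ into rules with one head atom each. We identify the Skolem term for $y$ on $\vec u$ with $n_{\delta,y,\vec u}$, since Skolem symbols are not subject to congruence in [16]. The algorithm then applies relevance analysis and magic sets, and removes constants, functional terms and equalities from bodies. The resulting program $P_7$ contains the rule

$$D(x_1)\wedge\dots\wedge D(x_k)\to F_f(\vec x,f(\vec x))\tag{1}$$

for each remaining function symbol $f$ of $\Sigma$. *Domain axioms* put into $D$ the constants of $P_7$, and the arguments of all facts over predicates of $\Sigma$, other than $Q$, that occur in $P_7$.

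In Example 2, both $S$ and $f$ must remain. Rule (1) therefore derives at least $(2n-1)^k$ pairwise noncongruent facts, for every SIPS and with or without relevance analysis. The full chase of $\Sigma_k$ takes only $n+3$ steps.

## 4 Query Answering without Functional Reflexivity

### 4.1 Solution Overview

Our transformation has three stages.

1. Singularise $\Sigma$ and choose a plan (Section 4.2).
2. Guard the dependencies by magic atoms, and add rules that derive these atoms (Section 4.3).
3. Simplify the bodies so that the chase can evaluate them (Section 4.3).

Heads are neither Skolemised nor split. Every inference about the predicates of $\Sigma$ is thus an application of a dependency of $\Sigma$.

### 4.2 Plans

**Definition 3.** An *adornment* for a predicate $R$ is a nonempty set $\alpha$ of pairwise disjoint sets of positions of $R$, called *blocks*. The positions in the blocks are *bound*. Each block $X$ has a fresh *magic predicate* $m_R^{\alpha,X}$ of arity $|X|$, and

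$$m^\alpha[R(\vec t)]=\bigwedge_{X\in\alpha}m_R^{\alpha,X}(\vec t|_X).$$

There is one further magic predicate $m_\approx$, which is unary.

An adornment with one block, possibly empty, is written as the usual string over $\mathsf b$ and $\mathsf f$. A fact $m_\approx(t)$ requests all equalities that involve $t$.

**Definition 4.** Let $\delta\in\Gamma$ have body $\varphi$ and head $\psi$. An *entry* of $\delta$ is either

- $m^\alpha[H]$, where $H$ is a relational atom of $\psi^+$ and $\alpha$ binds no position that holds an existential variable, or
- $m_\approx(t)$, where $\psi$ is an equality and $t$ is one of its sides.

A *plan* for $\Sigma$ fixes a singularisation $\Gamma$ and, for each $\delta\in\Gamma$ and each entry $e$, an order $A_1,\dots,A_n$ of $\varphi$. Let $V_i$ be the variables of $e,A_1,\dots,A_{i-1}$. Let $W_i$ be the variables of the relational atoms among $A_1,\dots,A_{i-1}$. The plan treats each $A_i$ in one of three ways.

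- *Lookup.* $A_i$ is relational, and the plan selects an adornment $\gamma$ that binds only variables of $V_i$.
- *Propagation.* $A_i$ is an equality, and the plan selects a side $s$ whose variables are in $W_i$.
- *Test.* $A_i$ is $f(\vec s)\approx g(\vec t)$ with all variables in $W_i$, and the plan selects an adornment $\gamma$ for $F_f$ that does not bind the last position.

The conditions on a SIPS in [16, Section 4.6] are those on lookups with one block and on propagations. Calling a SIPS on the variables of each entry therefore *induces* a plan without tests.

### 4.3 Magic Sets Transformation

**Definition 5.** Fix a plan $\pi$. For a dependency $\delta$ and an entry $e$, define *contexts* as follows: $C_0=e\wedge\mathsf{tab}(e)$, and $C_i=C_{i-1}\wedge A_i$, with $\mathsf{tab}(A_i)$ also added if $A_i$ is propagated. The rules for $\delta$ and $e$ are

$$
\begin{array}{lll}
\text{(R1)}& C_n\to\exists\vec y.\psi^+ &\\
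\text{(R2)}& C_{i-1}\to m^\gamma[A_i] &\text{for each lookup whose predicate occurs in a head},\\
\text{(R3)}& C_{i-1}\to m_\approx(s)\wedge\mathsf{tab}(s) &\text{for each propagation},\\
\text{(R4)}& C_{i-1}\to m^\gamma[\mathsf{tab}(f(\vec s))]\wedge\bigwedge_j m_\approx(s_j) &\text{for each test},\\
\text{(R5)}& C_{i-1}\wedge F_f(\vec s,z)\to m_\approx(z) &\text{for each test, with }z\text{ fresh}.
\end{array}
$$

Rules (R2) and (R4) stand for one rule per head atom. Starting from the *seed* $\to m_Q^{\mathsf{f\cdots f}}$, we repeatedly add the rules for every entry whose magic predicates occur in heads of rules already added. If $m_\approx$ occurs in a head, we also add

$$\text{(R6)}\qquad m_\approx(z)\wedge F_f(x_1,\dots,x_k,z)\to m_\approx(x_j)$$

for each function symbol $f$ and each $j$.

Finally, we *clean* each rule. In the body, each functional term $t$ outside the tests is replaced by a variable $z_t$. Each body equality with a variable as one side is then eliminated by substitution. The result is $\Sigma^\pi$. Rules (R1) and their steps are *proper*, and all other rules and steps are *auxiliary*.

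Cleaned rules are safe. Indeed, a variable of a context that occurs in no relational atom is the unselected side of a propagated equality, and cleaning identifies it with the selected side.

A cleaned rule entails its uncleaned version. Conversely, each $z_{f(\vec s)}$ occurs in a body atom $F_f(\vec s,z_{f(\vec s)})$. Hence the two versions have the same matches wherever $F_f(\vec u,v)$ implies $v\approx f(\vec u)$. This condition holds throughout every chase sequence, so we may use either version when reasoning about the chase.

**Example 6.** For $\Sigma_k$, the left-to-right SIPS yields the following rules, where $m_Q$ is the seed and $\eta$ abbreviates $T(x,f(\vec y))\wedge F_f(\vec y,f(\vec y))$. Rules with the same body are shown together.

$$
\begin{aligned}
m_Q\wedge A(x)&\to m_\approx(x),\ m_T^{\mathsf{bf}}(x)\\
m_Q\wedge A(x)\wedge T(x,z)&\to m_\approx(z),\ m_T^{\mathsf{fb}}(z)\\
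m_Q\wedge A(x)\wedge T(x,z)\wedge T(x',z)&\to m_\approx(x'),\ Q(x')\\
m_T^{\mathsf{bf}}(x)\wedge S(x,\vec y)&\to\eta\\
m_T^{\mathsf{fb}}(z)\wedge F_f(\vec y,z)\wedge S(x,\vec y)&\to\eta\\
m_\approx(y)\wedge E(y,y')&\to y\approx y'\\
m_\approx(y')\wedge E(y,y')&\to y\approx y'\\
m_\approx(z)\wedge F_f(\vec y,z)&\to m_\approx(y_j)\qquad(1\le j\le k)
\end{aligned}
$$

Let $t=f(b_1,\dots,b_1)$. On $B_n$, the chase derives $m_Q$, $m_\approx(a_1)$, $m_T^{\mathsf{bf}}(a_1)$, and $T(a_1,t)$ with its table fact. It continues with $m_\approx(t)$, $m_T^{\mathsf{fb}}(t)$, $m_\approx(b_1)$, $b_1\approx b_2$, $T(a_2,t)$, $m_\approx(a_2)$, $Q(a_1)$ and $Q(a_2)$. It stops after these 12 steps, for all $n$ and $k$.

**Theorem 7.** For every generalised SO dependency $\Sigma$ in normal form, plan $\pi$ and base instance $B$, the answers for $\Sigma$ and for $\Sigma^\pi$ on $B$ coincide.

The output can also be given the syntactic form that the main theorem of [16] guarantees.

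**Corollary 8.** $\Sigma^\pi$ can be converted into a safe logic program with no equalities, function symbols or constants in bodies that, together with the equality axioms, has the same answers as $\Sigma$ on every base instance. The conversion introduces no rule of the form (1).

*Proof.* Before cleaning, replace each rule by all its variants in which every test $A=(f(\vec s)\approx g(\vec t))$ becomes either $A\wedge\mathsf{tab}(A)$ or, if $f=g$, the conjunction $\bigwedge_j s_j\approx t_j$. These atoms no longer count as tests. Appendix A shows that Theorem 7 still holds. As in [16], replace each body constant $c$ by a variable restricted by a fresh predicate that contains just $c$. Cleaning now removes all body equalities. Axiomatising equality and then Skolemising preserves the answers [16, Sections 2 and 4.4]. ∎

### 4.4 Comparison with the Transformation of Tsamoura and Motik

The set $M$ of *consequences* of $P_7$ on $B$ is the least instance that contains $B$ and is closed under $\vdash$, the rules of $P_7$, and the domain axioms.

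**Theorem 9.** Let $\Sigma$ be in normal form and let $\pi$ be induced by a SIPS. Let $P_7$ be the program of [16] for the same singularisation and SIPS, with relevance analysis skipped, and let $M$ be its set of consequences on $B$. In every chase sequence of $\Sigma^\pi$ on $B$:

1. all magic facts, table facts and equalities belong to $M$; and
2. each proper step instantiates a dependency so that its body and at least one atom of its head $\psi$ belong to $M$.

In particular, if every head of $\Sigma$ is a single atom, then every derived fact belongs to $M$.

Without its unique-name optimisation, relevance analysis only deletes head atoms from $\Gamma$. The same proof therefore applies when this analysis precedes both transformations, with nulls still named after the original frontiers.

### 4.5 Linear Overhead

**Definition 10.** A plan is *local* if, in each cleaned auxiliary rule whose head has variables, all these variables occur in a single relational body atom. If the head contains a functional term, this atom must have a predicate of $\Sigma$.

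**Proposition 11.** Every $\Sigma$ has a local plan.

*Proof.* Place the equalities between two functional terms last, as tests. Propagate every other equality from a side that is a constant or a non-answer variable, at any position that Definition 4 allows. Bind any admissible positions, using blocks of size at most one. Every auxiliary head then has at most one variable and no functional term, so safety implies locality. ∎

Blocks need to be split only when they are not covered by one atom, and splitting leaves the same positions bound. The size of $\Sigma^\pi$ is polynomial in the size of $\Sigma$ and the number of adornments used. In particular, it is polynomial when arities are bounded.

**Theorem 12.** Let $\Sigma$ be in normal form, let $\pi$ be a plan, and consider a chase sequence of $\Sigma^\pi$ on a base instance $B$.

1. Its proper steps form a chase sequence of $\Sigma$ on $B$.
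2. If it has $p<\infty$ proper steps and $\pi$ is local, then it has at most $c\,(|B|+p+1)$ steps, where $c$ depends only on $\Sigma$ and $\pi$.
3. If it has $p<\infty$ proper steps and $\pi$ is arbitrary, then its length is bounded by a polynomial in $|B|+p$ that depends only on $\Sigma$ and $\pi$.

Thus, if all chase sequences of $\Sigma$ on $B$ have length at most $\ell$, a local plan never takes more than $c\,(|B|+\ell+1)$ steps. Deleting unused base facts leaves a chase sequence valid, so $|B|$ can be replaced by the number of base facts that the sequence uses.

Some form of locality is also necessary. Call a magic fact of an instance *covered* if it has no arguments, or if all its arguments are congruent to arguments of one nonmagic relational fact.

**Proposition 13.** Let $\Sigma$ contain no function symbols or constants. If the bound in Theorem 12(2) holds for a plan $\pi$ on all base instances, then every magic fact in every chase sequence of $\Sigma^\pi$ is covered.

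*Proof.* Let $G$ be an uncovered magic fact in an instance $I$ of such a sequence. Form a base instance $B_1$ from the nonmagic relational facts of $I$, omitting $Q$-facts and replacing each congruence class by a constant. The auxiliary rules are Datalog rules without constants or equalities, and they derive the image $G_1$ of $G$ from $B_1$.

Let $X$ be the set of arguments of $G_1$, and let $j=|X|$. For each $\theta:X\to\{1,\dots,n\}$, rename every $a\in X$ in $B_1$ to a fresh constant $a_{\theta(a)}$, and let $B_n$ be the union of the results. No fact of $B_1$ contains all of $X$, so $|B_n|\le n^{j-1}|B_1|$. Auxiliary steps alone derive all $n^j$ renamings of $G_1$ from $B_n$. This violates the bound for large $n$. ∎

## 5 Dependencies with a Nonterminating Chase

In this section, $\Sigma$ is first-order: it has no function symbols and no equalities in bodies. Constants and head equalities are allowed. By Definition 5, the same then holds for $\Sigma^\pi$.

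### 5.1 Closure under Magic Sets

**Definition 14** ([3, 9]). A dependency is *guarded* if one body atom contains all body variables, and *frontier-guarded* if one body atom contains the frontier. These conditions are vacuous when the set of variables is empty.

For a set of TGDs, the *affected* positions form the least set that contains the positions of existential variables, and the head positions of each variable that occurs in the body only at affected positions. A TGD is *weakly frontier-guarded* if one body atom contains all frontier variables that occur in the body only at affected positions.

A set is guarded if all its members are. It is (weakly) frontier-guarded if all its members other than query rules are.

Query answering is decidable for weakly frontier-guarded TGDs [3]. It is also decidable for frontier-guarded sets with equality, as we recall in Appendix D.

**Theorem 15.** Let $\Sigma$ be first-order and in normal form.

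1. If $\Sigma$ is frontier-guarded and $\pi$ is local, then $\Sigma^\pi$ is frontier-guarded.
2. If $\Sigma$ is a weakly frontier-guarded set of TGDs and $\pi$ is local, then so is $\Sigma^\pi$.
3. Let $\Sigma$ be guarded, and let the singularisation keep an occurrence of each variable in the guard. If $\pi$ uses one block per adornment and orders each body as the guard, the equalities, and the remaining atoms, then $\pi$ is local and $\Sigma^\pi$ is guarded.

*Proof.* Up to renaming, a cleaned proper rule is a dependency of $\Sigma$ whose body is extended by magic atoms over frontier variables and constants. It therefore keeps its guard or frontier guard. The auxiliary rules of a local plan are frontier-guarded by Definition 10. This proves (1).

For (2), only proper rules have predicates of $\Sigma$ in their heads, and their bodies contain the original bodies. By induction on the definition of affected positions, a position of a predicate of $\Sigma$ that is affected in $\Sigma^\pi$ is also affected in $\Sigma$. The original atom thus still guards the required variables of each proper rule.

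For (3), the context $C_0$ is a single atom. Every later context contains the guard, and cleaning identifies each of its variables with a variable of the guard or with a constant. All rules are thus guarded, which implies locality. ∎

**Proposition 16.** It is undecidable whether $\Sigma^\pi$ and $B$ entail a given fact, even if $\Sigma$ is a guarded set of TGDs and $\pi$ is induced by the left-to-right SIPS.

*Proof.* We reduce from the halting problem for two-counter machines started with empty counters [12]. Let $q_0$ and $q_h$ be the initial and halting states, and assume that every state other than $q_h$ has a transition. Let $B=\{N(0),Z(0)\}$, and let $\Sigma$ contain

$$
\begin{gathered}
N(x)\to\exists y.\,S(x,y)\wedge N(y),\qquad Z(x)\wedge K_{q_0}(x,x)\to Q,\\
Z(x)\to H,\qquad H\wedge G(x,y,z)\to K_{q_h}(x,y).
\end{gathered}
$$

For each transition from $p$ to $q$ on the first counter, add

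$$\tau\wedge K_q(x',y)\wedge G(x,y,x')\to K_p(x,y),$$

where $\tau$ is $S(x,x')$ for an increment, $S(x',x)$ for a decrement, and $Z(x)\wedge Z(x')$ for a zero test. Treat the second counter symmetrically. All these TGDs are guarded.

Keep leftmost occurrences when singularising. Place each equality just before the atom containing its fresh variable, and bind all available positions. The output derives $m^{\mathsf{bb}}_{K_{q_0}}(0,0)$ and has the rules $m^{\mathsf{bb}}_{K_p}(x,y)\wedge\tau\to m^{\mathsf{bb}}_{K_q}(x',y)$ for the reachable predicates. Each increment requests, and hence obtains, a successor. If the machine halts, every model thus contains a fact over $m^{\mathsf{bb}}_{K_{q_h}}$, and hence $m_H$ and $H$.

If the machine does not halt, take the domain $\mathbb N$, with $S$ the successor relation, $N=\mathbb N$ and $Z=\{0\}$. Let $m^{\mathsf{bb}}_{K_q}$ hold the counter values reachable in state $q$. Let $G$, $Q$, $H$, $m_H$ and all $K_q$ be empty, and let the other magic predicates be full. This is a model of $\Sigma^\pi$ and $B$ in which $H$ is false. ∎

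### 5.2 Relevance Analysis

Let $P$ be the Skolemisation of $\Gamma$, with one rule for each head atom. Let $B'$ be an *abstraction* of $B$: a base instance into which $B$ maps homomorphically with the constants of $\Gamma$ fixed. We ignore facts over predicates that do not occur in $\Gamma$. Let $I$ be the least fixpoint on $B'$ of $P$ and the domain, reflexivity, symmetry and transitivity axioms, with $\approx$ read as an ordinary predicate. This fixpoint can be infinite.

**Definition 17.** An *inference* is a ground instance of a rule of $P$, of symmetry, or of transitivity, whose body is contained in $I$. Inductively, the head of an inference *depends on* $\rho\in P$ if the inference instantiates $\rho$ or one of its body facts depends on $\rho$. Rule $\rho$ is *relevant* if some fact $Q(\vec a)$, with $\vec a$ a tuple of constants, depends on $\rho$.

When $I$ is finite, these are exactly the rules returned by Algorithm 2 of [16] without its unique-name optimisation. To avoid backward chaining through an infinite $I$, we express dependence on $\rho$ by further dependencies and reduce relevance to query answering.

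**Theorem 18.** Let $\Sigma$ be first-order and in normal form, and let $B'$ be an abstraction of $B$.

1. Deleting from $\Gamma$ the head atoms whose rules are not relevant preserves the answers on $B$, whether or not $I$ is finite.
2. For frontier-guarded $\Sigma$, deciding from $\Gamma$, $B'$ and $\rho$ whether $\rho$ is relevant is 2ExpTime-complete.

Deleting head atoms preserves frontier-guardedness. One can therefore apply relevance analysis, then a local plan, and then any decision procedure for frontier-guarded dependencies with equality.

## 6 Conclusion

Goal-driven query answering over generalised SO dependencies needs neither functional reflexivity axioms nor domain enumeration. With local plans, its overhead in chase steps is linear. Both magic sets and relevance analysis extend to first-order frontier-guarded dependencies with equality.

We have not implemented the transformation, and our bounds count steps rather than the time spent on joins. An empirical comparison with [16] is therefore a natural next task. Extending Section 5 to decidable classes with function symbols also remains open.

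## References

[1] M. Alviano, N. Leone, M. Manna, G. Terracina, P. Veltri. Magic-sets for Datalog with existential quantifiers. *Datalog 2.0*, 2012.

[2] M. Arenas, R. Fagin, A. Nash. Composition with target constraints. *Logical Methods in Computer Science* 7(3), 2011.

[3] J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence* 175(9–10), 2011.

[4] F. Bancilhon, D. Maier, Y. Sagiv, J. D. Ullman. Magic sets and other strange ways to implement logic programs. *PODS*, 1986.

[5] V. Bárány, B. ten Cate, L. Segoufin. Guarded negation. *Journal of the ACM* 62(3), 2015.

[6] C. Beeri, R. Ramakrishnan. On the power of magic. *Journal of Logic Programming* 10, 1991.

[7] M. Benedikt, B. Motik, E. Tsamoura. Goal-driven query answering for existential rules with equality. *AAAI*, 2018.

[8] L. Bertossi, M. Milani. Extending Sticky-Datalog± via finite-position selection functions: Tractability, algorithms, and optimization. arXiv:2108.00903, 2021.

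[9] A. Calì, G. Gottlob, M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *Journal of Artificial Intelligence Research* 48, 2013.

[10] R. Fagin, P. G. Kolaitis, L. Popa, W.-C. Tan. Composing schema mappings: Second-order dependencies to the rescue. *ACM Transactions on Database Systems* 30(4), 2005.

[11] B. Marnette. Generalized schema-mappings: From termination to tractability. *PODS*, 2009.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] G. Nelson, D. C. Oppen. Fast decision procedures based on congruence closure. *Journal of the ACM* 27(2), 1980.

[14] S. Sippu, E. Soisalon-Soininen. An analysis of magic sets and related optimization strategies for logic queries. *Journal of the ACM* 43(6), 1996.

[15] B. ten Cate, R. L. Halpert, P. G. Kolaitis. Exchange-repairs: Managing inconsistency in data exchange. *Journal on Data Semantics* 5(2), 2016.

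[16] E. Tsamoura, B. Motik. Goal-driven query answering over first- and second-order dependencies with equality. arXiv:2412.09125, 2024.

## A Proof of Theorem 7

Any model of $\Sigma$ and $B$ becomes a model of $\Sigma^\pi$ if each $F_f$ is interpreted as the graph of $f$ and each magic predicate as the full relation. Hence every answer for $\Sigma^\pi$ is an answer for $\Sigma$. We prove the converse in three steps.

*Step 1: literal derivations.* A *literal match* of $\delta\in\Gamma$ in an instance $I$ is a ground substitution $\sigma$ that maps each relational body atom to a member of $I$, and the two sides of each body equality to $\equiv_I$-congruent terms. Let $L_0=B$. Let $L_{k+1}$ extend $L_k$ with $\psi^+\hat\sigma$ for all literal matches in $L_k$, and let $L=\bigcup_kL_k$. We write $\equiv_k$ for $\equiv_{L_k}$. Part (1) of the next lemma is the usual argument for singularisation [11].

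**Lemma A.1.**

1. If $\vec a$ is an answer for $\Sigma$ on $B$, then $Q(\vec a)\in L$.
2. If a functional term $t$ is a subterm of a fact of $L_k$ whose predicate is not $Q$, then $\mathsf{tab}(t)\in L_k$.

*Proof.* (1) Consider the ground terms modulo $\equiv_L$, with the relations given by $L$. Suppose that a valuation satisfies the body of $\delta\in\Gamma$. Choose a witnessing fact of $L$ for each relational body atom. These atoms contain no constants and no repeated variables, so the choices define a substitution. Extend it to the answer variables by arbitrary representatives of their values. The result is a literal match in some $L_k$, so the head is satisfied. The structure is thus a model of $\Gamma$ and $B$.

It follows that $Q(\vec u)\in L$ for some $\vec u\equiv_L\vec a$. This fact comes from a literal match of a query rule. Each answer variable occurs in the body only in its own equality. Remapping these variables to $\vec a$ therefore gives a literal match in some $L_k$, so $Q(\vec a)\in L$.

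(2) We use induction on $k$. A literal match of a non-query rule maps each variable to an argument of an earlier fact whose predicate is not $Q$. The only new functional subterms are thus instances of the functional terms of $\psi$, and their table atoms are in $\psi^+$. ∎

*Step 2: watched terms.* Fix a model $J$ of $\Sigma^\pi$ and $B$. It satisfies the uncleaned rules. We may assume that the magic predicates that do not occur in $\Sigma^\pi$ are empty in $J$.

We give each ground term $t$ a value $t^J$ by recursion. If $J$ satisfies the head $\exists\vec y.\psi$ of $\delta$ at the frontier values $\vec u^J$, interpret the nulls $n_{\delta,y,\vec u}$ as one tuple of witnesses. Otherwise, interpret them arbitrarily. *Live* terms are defined inductively:

- every constant is live;
- $f(\vec u)$ is live if all of $\vec u$ are live and $\mathsf{tab}(f(\vec u))$ is true in $J$;
- $n_{\delta,y,\vec u}$ is live if all of $\vec u$ are live and $J$ satisfies the head of $\delta$ at $\vec u^J$.

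A fact is *confirmed* if it is true in $J$ and all its arguments are live. A term $t$ is *watched* if $m_\approx(t)$ is confirmed.

**Lemma A.2.** Let $E$ be a set of ground equalities in which every equality with a watched side is confirmed. If $s\equiv_E t$ and $s$ is watched, then $t$ is watched and $s^J=t^J$.

*Proof.* Write $s\sim t$ if neither term is watched, or if both are watched and $s^J=t^J$. (Putting all unneeded terms into one class resembles the use of the element $\omega$ in [16, Appendix A].) This is an equivalence relation. It contains $E$, because a confirmed equality with one watched side has two watched sides.

Suppose that $\vec u\sim\vec v$ and that $f(\vec u)$ is watched. Then $m_\approx$ is nonempty, so the rules (R6) are present. The terms $\vec u$ are live and $\mathsf{tab}(f(\vec u))$ is true, so (R6) makes every $u_j$ watched. Hence every $v_j$ is watched and $v_j^J=u_j^J$. It follows that $f(\vec v)$ has the same value as $f(\vec u)$, is live, and is watched. The case where $f(\vec v)$ is watched is symmetric. If neither term is watched, they are related by definition.

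Thus $\sim$ is a congruence that contains $E$, so it contains $\equiv_E$. ∎

*Step 3: requested facts are confirmed.* We prove the following by induction on $k$.

- **(A)** If $F\in L_k$ is relational and all atoms of $m^\alpha[F]$ are confirmed for some $\alpha$, then $F$ is confirmed.
- **(B)** Every equality of $L_k$ with a watched side is confirmed.

All facts of $L_0=B$ are confirmed. Assume (A) and (B) for $k$, so that Lemma A.2 applies to $\equiv_k$. Let $F=H\hat\sigma$ satisfy the premise of (A) or (B), where $H\in\psi^+$ and $\sigma$ is a literal match of $\delta$ in $L_k$.

Suppose first that $\alpha$ binds an existential variable of $H$. The corresponding null is live. So the frontier values are live, all nulls of this application are live, and they witness the head. The head is function-free by the normal form, so $F$ is confirmed.

In every other case, $\delta$ has an entry $e$ such that all atoms of $e\sigma$ are confirmed. The predicates of $e$ are nonempty in $J$, so the rules for $\delta$ and $e$ are present. We show by induction on $i$ that

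> $C_i\sigma$ is true in $J$, and $x\sigma$ is live for every variable $x$ of $C_i$.

For $i=0$, this holds because $e\sigma$ is true and its arguments are live. For $i>0$, there are three cases.

*Lookup.* We have $A_i\sigma\in L_k$. If its predicate occurs in no head, then $A_i\sigma\in B$. Otherwise, (R2) makes $m^\gamma[A_i\sigma]$ true. Its arguments are live because the bound variables are in $V_i$, so (A) applies. In both cases, $A_i\sigma$ is confirmed.

*Propagation.* Let $s$ be the selected side and $t$ the other side. The variables of $s$ have live values, so (R3) makes $s\sigma$ live and watched. Since $s\sigma\equiv_k t\sigma$, Lemma A.2 shows that $A_i\sigma$ is true and that $t\sigma$ is live. Hence $\mathsf{tab}(A_i)\sigma$ is true, and the variables of $t$ have live values.

*Test.* Let $A_i$ be $f(\vec s)\approx g(\vec t)$. Its variables already have live values, and (R4) makes every $s_j\sigma$ watched. Take a sequence of replacements that witnesses $f(\vec s\sigma)\equiv_k g(\vec t\sigma)$.

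- If no replacement applies to the whole term, then $f=g$ and $\vec s\sigma\equiv_k\vec t\sigma$. By Lemma A.2, every $s_j\sigma\approx t_j\sigma$ is true in $J$, and hence so is $A_i\sigma$.
- Otherwise, the first such replacement applies to a term $f(\vec u)$ with $\vec u\equiv_k\vec s\sigma$. This term is a side of an equality of $L_k$, so $\mathsf{tab}(f(\vec u))\in L_k$ by Lemma A.1(2). By Lemma A.2, the terms $\vec u$ are live and have the same values as $\vec s\sigma$. Rule (R4) therefore confirms $m^\gamma[\mathsf{tab}(f(\vec u))]$, and (A) makes $\mathsf{tab}(f(\vec u))$ true. Thus $f(\vec s\sigma)$ is live, and it is watched by (R5). Lemma A.2 now shows that $(A_i\wedge\mathsf{tab}(A_i))\sigma$ is true.

This completes the inner induction. By (R1), $J$ satisfies $\exists\vec y.\psi^+$ under $\sigma$. All frontier values are live, so the nulls of this application are live witnesses. The functional terms of the head are live because their table atoms are in $\psi^+$. Hence $F$ is confirmed, which proves (A) and (B) for $k+1$.

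Finally, let $\vec a$ be an answer for $\Sigma$. By Lemma A.1, $Q(\vec a)\in L_k$ for some $k$. The seed is confirmed, so $Q(\vec a)$ is true in $J$ by (A).

The two subcases for a test establish precisely the two alternatives used in Corollary 8. In each context, one variant is therefore true, so the proof also covers those variants. They are sound because each is entailed by the rule it replaces. ∎

## B Proof of Theorem 9

We first recall the parts of [16, Algorithm 3 and Sections 4.7–4.8] that we use. Their magic program $P_5$ contains our seed. For each reachable magic predicate and each Skolemised rule $\varphi\to H$ with a matching head, it forms a magic atom $e$ as in Definition 4, except that $e$ may contain Skolem terms. Among its rules are

- **(T1)** $e\wedge\varphi\to H$;
- **(T2)** $e\wedge A_1\wedge\dots\wedge A_{i-1}\to G$, where $G$ is the magic atom in the head of (R2) or (R3);
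- **(T3)** $m_\approx(f(\vec x))\wedge D(x_j)\to m_\approx(x_j)$, for each function symbol $f$ of $\Sigma$, if $m_\approx$ is reachable.

By induction on Definition 5, every entry that we process is also processed there, with the same order and adornments.

To obtain $P_7$, body constants and functional terms are replaced by variables restricted by table atoms, and a table fact is added for each such constant. In this appendix, $\mathsf{tab}$ also applies to the Skolem terms in their rules. If a Skolem symbol occurs in some body, each rule with that symbol in its head gets a companion rule that has the same body and derives the table atom. Finally, the rules (1) are added and body equalities are eliminated by substitution.

We need two observations.

**(∗)** Let $\chi\to G$ be a rule of $P_5$. Suppose that $\sigma$ maps $\chi\wedge\mathsf{tab}(\chi)$ into $M$, and assigns the same term to any two variables linked by a chain of equalities of $\chi$. Then $G\sigma\in M$.

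To see this, map each variable that replaces a term $t$ to $t\sigma$. Variables that are identified in $P_7$ then have congruent values, and the original variables among them have the same value. Since $M$ is closed under $\vdash$, the corresponding rule of $P_7$ derives $G\sigma$. The substitution of a chase step satisfies the condition on linked variables, by the convention of Section 3.2.

**(∗∗)** If a Skolem term $n$ is an argument of a relational fact of $M$, and its symbol occurs in a body of $P_5$, then its table fact is in $M$.

Indeed, rewriting by derived equalities introduces no new nulls, and every variable of a rule of $P_7$ occurs in a relational body atom. So $n$ first appears through a rule that has the Skolem term in its head. That rule or its companion derives the table fact.

We now prove the following by induction along a chase sequence of the uncleaned rules.

1. All magic facts, table facts and equalities are in $M$.
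2. For each table fact $F_f(\vec u,v)$, every $D(u_j)$ is in $M$.
3. For each proper step, $C_n\sigma\subseteq M$ and $H\hat\sigma\in M$, where $H$ is the head atom from which the entry was formed.

There are no tests, so no entry formed from a table atom is processed. Hence $H\in\psi$ in (3).

Consider a step with body $C_i$ and substitution $\sigma$. We show that $C_j\sigma\subseteq M$ by induction on $j\le i$. Magic atoms, table atoms and equalities are covered by (1) and closure under $\vdash$. A relational atom $A_j\sigma$ is congruent to a fact $F$ of the current instance, and it suffices to show that $F\in M$. This is clear if $F\in B$, and it follows from (3) if $F$ comes from a head with one atom.

Otherwise, $F=H'\hat\sigma'$ comes from an earlier proper step for a dependency with body $\varphi'$ and a function-free relational head. Since $C_{j-1}\sigma\subseteq M$, rule (T2) and (∗) give $m^\gamma[A_j\sigma]\in M$, and hence $m^\gamma[F]\in M$. This fact is the instance under $\sigma'$ of the magic atom in the rule (T1) for $H'$ and $\gamma$. The table facts for the Skolem terms of that atom are in $M$ by (∗∗). Moreover, $(\varphi'\wedge\mathsf{tab}(\varphi'))\sigma'\subseteq M$ by (3). So (∗) gives $F\in M$.

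Thus $C_i\sigma\subseteq M$. For (R1), rule (T1) and (∗) now give (3). For (R2) and (R3), rule (T2) gives the new magic fact.

Suppose that the step adds a table fact $F_f(\vec u,f(\vec u))$. Each $u_j$ is either a constant in the head of the corresponding rule (T1) or (T2), or the value of a variable in an atom of $C_i$ over a predicate of $\Sigma$. The domain axioms give $D(u_j)\in M$. Rule (1) of Section 3.3 then puts the table fact into $M$.

Finally, the seed is in $M$, and a step of (R6) is covered by (T3), (∗) and properties (1) and (2). ∎

## C Proof of Theorem 12

*Part 1.* For an instance $I$ of the sequence, let $I^\circ\subseteq I$ consist of $B$ and the facts added by proper steps. Auxiliary steps add only magic facts and table facts. Hence $I$ and $I^\circ$ have the same congruence and the same facts over the predicates of $\Sigma$.

If a proper step applies to $I$ with $\sigma$, then $I\vdash\varphi\sigma$, and so $I^\circ\vdash\varphi\sigma$. No extension of $\sigma$ satisfies $\psi^+$ in $I$, so none does in $I^\circ$. The step is therefore a chase step of $\Sigma$ on $I^\circ$, and it adds the same facts.

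*Part 2.* Let $r$ be the number of rules of $\Sigma^\pi$, let $w\ge1$ bound the arities of its predicates, and let $K$ be its set of constants. Let $h$ bound the number of atoms in a head $\psi^+$, and put $N=|B|+hp$. Every $I^\circ$ has at most $N$ facts.

The congruence only grows along the sequence. Hence a rule is never applied to head values that are congruent to those of one of its earlier applications.

Call an auxiliary rule *creating* if its head contains a functional term. Such a rule has the form (R3). By locality, its head either has no variables or has its values determined, up to congruence, by one fact of $I^\circ$. Each creating rule is therefore applied at most $N+1$ times.

An *anchor* is a nonmagic relational fact of the sequence, or one dummy fact without arguments. There are at most $N+r(N+1)+1=(r+1)(N+1)$ anchors. We claim that whenever a magic fact is added, there is a single anchor such that each argument of the magic fact is congruent to an argument of that anchor or to a constant of $K$.

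For a creating step, the anchor is the table fact added by the same step. For any other step whose head has no variables, it is the dummy. In the remaining case, locality provides a body atom that contains all head variables. This atom is matched to an anchor or to an earlier magic fact, and the claim follows by induction.

Each noncreating auxiliary rule is thus applied at most $(w+|K|)^w$ times per anchor. In total, there are at most

$$r\,(r+1)\,(w+|K|)^w\,(N+1)$$

auxiliary steps. Adding the $p$ proper steps gives the stated bound.

*Part 3.* For any plan, the head variables of a creating rule are in $W_i$. Their values are thus congruent to arguments of facts of $I^\circ$. There are therefore at most $r(wN+1)^w$ creating steps, and polynomially many anchors. By safety and induction, every argument of a magic fact is congruent to a constant of $K$ or to an argument of some anchor. Since arities are at most $w$, only polynomially many auxiliary steps are possible. ∎

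## D Proof of Theorem 18

In $I$, the predicate $\approx$ is an equivalence relation on the set that consists of the constants of $\Gamma$ and the terms occurring in $I$.

*Part 1.* Let $\eta$ be the homomorphism from $B$ to $B'$, extended by $\eta(n_{\delta,y,\vec u})=n_{\delta,y,\eta(\vec u)}$. Let $L_k$ be as in Appendix A. There are no function symbols, so $s\equiv_k t$ means that $s=t$ or that $s$ and $t$ are joined by a path of equalities of $L_k$. By induction on $k$, the map $\eta$ sends $L_k$ into $I$ and turns every literal match into inferences.

*Mark* the facts $Q(\vec a)\in I$ over constants and, recursively, the body facts of every inference whose head is marked. We show by induction on $k$ that every $F\in L_k$ with $\eta(F)$ marked is derivable from $B$ by literal matches of relevant rules.

This is clear for $F\in B$. Otherwise, the rule that derives $F$ has an inference with a marked head, so it is relevant, and the images of its body facts are marked. The induction hypothesis covers its relational body facts. For a body equality with distinct sides, take a path of equalities of the previous stage that joins them. Transitivity and symmetry mark the image of every equality on this path, so the hypothesis covers these as well.

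By Lemma A.1, every answer is thus derived by relevant rules. These rules are a Skolemisation of the reduced set of dependencies, so the answer is an answer for that set. The converse holds because $\Gamma$ entails the reduced set.

*Part 2.* Let $\rho$ come from the head atom $H$ of $\delta_0=(\varphi_0\to\exists\vec y.\psi_0)$. Introduce a fresh predicate $R^*$ for each predicate $R$, and a fresh unary predicate $U$. Put $R(\vec t)^*=R^*(\vec t)$ and $(s\approx t)^*=U(s)$, and extend this notation to conjunctions. Let $\Gamma_\rho$ consist of $\Gamma$ and

$$
\begin{aligned}
\varphi_0&\to\exists\vec y.\,\psi_0\wedge H^*,\\
\varphi\wedge A^*&\to\exists\vec y.\,\psi\wedge\psi^*\qquad\text{for each }(\varphi\to\exists\vec y.\psi)\in\Gamma\text{ and each }A\in\varphi.
\end{aligned}
$$

We delete the $Q$-atoms from all heads and take $Q^*$ as the query predicate.

**Lemma D.1.** Rule $\rho$ is relevant if and only if $\Gamma_\rho$ has an answer on $B'$.

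*Proof.* (⇒) Let $Q(\vec a)$ depend on $\rho$, and let $J$ be a model of $\Gamma_\rho$ and $B'$. Interpret the nulls recursively. For $\delta$ and frontier values $\vec u$, choose witnesses for the first of

$$\psi\wedge\psi^*,\qquad \psi\wedge H^*\ \ (\text{only if }\delta=\delta_0),\qquad\psi$$

that has witnesses in $J$, and choose arbitrarily if none has. Each formula implies the later ones, so the chosen values satisfy every one that has witnesses.

By induction on the construction of $I$, all facts of $I$ other than $D$- and $Q$-facts are true in $J$. A second induction, on Definition 17, shows that $F^*$ is true whenever $F$ depends on $\rho$. For inferences of $P$, this follows from the added dependencies and the choice of witnesses. For symmetry and transitivity, all terms of the inference have the same value in $J$. Hence $Q^*(\vec a)$ is true in $J$.

(⇐) Let $J$ consist of the ground terms modulo $\equiv_I$, with the relations given by $I$. Let $R^*$ contain the images of the $R$-facts that depend on $\rho$. Let $U$ contain the classes of the sides of the equalities that depend on $\rho$. We use the following property.

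> (†) If $s\approx t\in I$ and the class of $s$ is in $U$, then $s\approx t$ depends on $\rho$.

Indeed, let $u\approx v$ be an equality in that class that depends on $\rho$. Both $s\approx u$ and $v\approx t$ are in $I$, so two transitivity inferences prove (†).

Suppose that a valuation satisfies a body of $\Gamma_\rho$ in $J$. As in Lemma A.1, choose a witnessing fact of $I$ for each relational atom of $\varphi$. If the body contains $A^*$ with $A$ relational, choose for $A$ a fact that depends on $\rho$. Singularisation makes these choices consistent. Mapping each answer variable to the other side of its equality then gives a substitution $\sigma$ with $\varphi\sigma\subseteq I$. If the body contains $A^*$ with $A$ an equality, then $A\sigma$ depends on $\rho$ by (†).

It follows that $\psi\hat\sigma\subseteq I$, and that each head fact whose starred version is required depends on $\rho$. Thus $J$ is a model of $\Gamma_\rho$ and $B'$.

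If $\vec a$ is an answer, some $Q(\vec u)$ with $\vec u\equiv_I\vec a$ therefore depends on $\rho$. In the inference that witnesses this, remap the answer variables to $\vec a$. Only the equalities for the answer variables change. They remain in $I$, and by (†) any that depended on $\rho$ still do. So $Q(\vec a)$ depends on $\rho$. ∎

If $\Sigma$ is frontier-guarded, then eliminating the body equalities of $\Gamma_\rho$ by substitution gives a frontier-guarded set of polynomial size. This is because the starred atoms add no frontier variables.

It remains to decide answers for such sets. Formulas of the *guarded negation fragment* are built from relational atoms and equalities using $\wedge$, $\vee$, $\exists$ and $G\wedge\neg\chi$, where $G$ is an atom that contains the free variables of $\chi$. Satisfiability for this fragment is 2ExpTime-complete [5].

A tuple $\vec a$ fails to be an answer exactly when the conjunction of the following is satisfiable:

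- the base facts;
- $\neg\exists\vec x.(\varphi\wedge\neg\exists\vec y.\psi)$ for each dependency other than a query rule;
- $\neg\exists\vec x.(\varphi\wedge\bigwedge_j t_j\approx a_j)$ for each query rule with head arguments $\vec t$.

Each negated subformula is a sentence or is guarded by a frontier guard. To remove constants, replace them by variables $\vec z$ and append $\vec z$ to every relational atom. Then conjoin a fresh atom $Z(\vec z)$ to the whole formula and to each negated former sentence, and quantify $\vec z$ existentially. The result is an equisatisfiable guarded negation sentence of polynomial size.

By Lemma D.1 and its proof, it suffices to test the exponentially many tuples over the constants of $\Gamma$ and $B'$. Relevance is therefore in 2ExpTime.

For hardness, Boolean conjunctive query answering under guarded TGDs is 2ExpTime-hard [9]. Express such a query by a single query rule, and take $B'=B$. This rule is relevant exactly when $Q\in I$, that is, exactly when the query is entailed. ∎
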